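# Premature stopping of the Newton–Landweber iteration in Hilbert scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the number $k_n$ of inner steps of the Newton–Landweber iteration may grow if the discrepancy principle is to remain order optimal for very smooth solutions. The ratios $k_{n+1}/k_n$ are assumed bounded. Under a link condition, a Lipschitz form of range invariance and smallness of the source element, we prove order optimality when $k_n-k_{n-1}\le c_*\log k_n+O(1)$, with an explicit constant $c_*$. If $\limsup k_n/(n\log n)>c_*$, order optimality fails for some operator of this class. For geometric growth the method can saturate, although its filter has infinite qualification. If the derivative is only Lipschitz continuous and $k_n/n$ is unbounded, the ordinary iteration admits no general convergence rate at all.

## 1. Introduction

Let $F:D(F)\subset X\to Y$ be a Fréchet differentiable map between real Hilbert spaces, and let $x^\dagger$ solve the ill-posed equation

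$$F(x)=y. \tag{1.1}$$

Only data $y_\delta$ with $\|y_\delta-y\|\le\delta$ are known. The Newton–Landweber iteration linearizes (1.1) at the current iterate $x_n$ and applies $k_n$ Landweber steps to the linearized equation, starting each time from the initial guess $x_0$. It is a relative of Bakushinskii's iteratively regularized Gauss–Newton method [1]. The discrepancy principle stops it at the first index $n=n_\delta$ with

$$\|F(x_n)-y_\delta\|\le\tau\delta. \tag{1.2}$$

One would like $k_n$ to grow geometrically, because then $O(\log(1/\delta))$ linearizations suffice.

The analysis of this simple rule has proved troublesome. Kaltenbacher [10] replaced it by a rule involving two consecutive iterates. Jin [6] found that the difficulty disappears in Hilbert scales. If $F'$ has smoothing index $a$ and satisfies a range invariance condition with a small constant, and the method is run in the space $X_s$, then (1.2) with large $\tau$ is locally order optimal for $x_0-x^\dagger\in X_\mu$, $0\le\mu\le a+2s$. Geometric growth of $k_n$ is allowed there. Jin also noted that the bound on $\mu$ can be dropped if the generator $L$ of the scale commutes with $F'(x)^*F'(x)$ at *every* point of a ball [6, remarks 2.2 and 2.4].

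For $s=0$, Jin and Tautenhahn [8] later obtained optimal rates for all Hölder source conditions of order at least $1/2$, assuming a Lipschitz derivative and a small source element. Their assumption 2, however, forces the increments $k_{n+1}-k_n$ to be bounded. Further results on this family of methods are in [7]. We know of no earlier example showing that any restriction beyond bounded ratios is needed.

This leaves a question between the two remarks of [6]. Suppose that $L$ commutes with $F'(x)^*F'(x)$ only at the solution, as it does for classical source conditions. The Landweber filter has infinite qualification, so for linear problems nothing special happens at $\mu=a+2s$. Can the nonlinearity make the discrepancy principle saturate there, and for which sequences $k_n$?

We show that it can. Under the hypotheses of section 2.2, the critical growth is $c_*n\log n$, and we determine $c_*$ exactly (theorems 2.1 and 2.2). Under the Lipschitz condition alone, unboundedness of $k_n/n$ already rules out every general rate (theorem 2.3). Hence assumption 2 cannot be omitted from theorem 1 of [8].

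The upper bounds are proved in section 2.3. As in [8], we compare the iterates with those of the problem linearized at $x^\dagger$. The new ingredient is a contraction factor that improves as $k_n$ grows. In section 2.4 we show that this factor is attained, by building an operator around a prescribed sequence of iterates. That device is familiar from lower complexity bounds in optimization, for example [2]. Section 3 exhibits premature stopping for a quadratic polynomial in two variables.

## 2. The Newton–Landweber iteration in Hilbert scales

### 2.1. Hilbert scales

Let $L\ge I$ be selfadjoint in $X$, and let $(X_r)$ be the Hilbert scale with norms $\|h\|_r=\|L^{r/2}h\|$. Fix $s\ge0$ and put $A=F'(x^\dagger)$ and $B=AL^{-s/2}$. The link condition is

$$m\|h\|_{-a}\le\|Ah\|\le M\|h\|_{-a},\qquad h\in X, \tag{2.1}$$

with $a>0$ and $M\ge m>0$. Set

$$\beta=\frac{a+2s}{2(a+s)}\in[\tfrac12,1).$$

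Thus $O(\delta^\beta)$ is the rate that [6] gives at $\mu=a+2s$.

Natterer's inequality [11] (see also [4]) states that (2.1) implies

$$m^\nu\|g\|_{-\nu(a+s)}\le\|(B^*B)^{\nu/2}g\|\le M^\nu\|g\|_{-\nu(a+s)},\qquad g\in X,\quad 0\le\nu\le1.$$

Taking $\nu=2\beta-1$, we see that $|h|:=\|(B^*B)^{\beta-1/2}L^{s/2}h\|$ is equivalent to $\|h\|$ on $X_s$. The moment inequality gives, for every $k>0$,

$$|h|\le\|Ah\|^{2\beta-1}\|h\|_s^{2-2\beta}\le k^{1-\beta}\big(\|Ah\|+k^{-1/2}\|h\|_s\big). \tag{2.2}$$

We measure smoothness by the source condition (compare [3])

$$L^{s/2}(x_0-x^\dagger)=(B^*B)^{\gamma-1/2}v,\qquad \|v\|\le E,\qquad \gamma=\frac{a+\mu}{2(a+s)}. \tag{2.3}$$

For $s\le\mu\le a+2s$ such a $v$ exists exactly when $x_0-x^\dagger\in X_\mu$. The same holds for larger $\mu$ if $L$ commutes with $A^*A$. For $s=0$, (2.3) is the classical Hölder source condition. We are concerned with $\mu>a+2s$, that is, $\gamma>1$.

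### 2.2. The method and the results

Let $k_n$ be integers with

$$1\le k_n\le k_{n+1}\le pk_n,\qquad k_n\to\infty, \tag{2.4}$$

for some $p>1$. Write $A_n=F'(x_n)$, $B_n=A_nL^{-s/2}$ and $g_k(\lambda)=\sum_{j<k}(1-\lambda)^j$. The iteration is

$$x_{n+1}=x_0-L^{-s/2}g_{k_n}(B_n^*B_n)B_n^*\big(F(x_n)-y_\delta-A_n(x_n-x_0)\big). \tag{2.5}$$

For $x,z$ in an open ball $B_\rho(x^\dagger)\subset D(F)$ we use the conditions

$$\|F'(x)L^{-s/2}\|\le1, \tag{2.6}$$

$$\|(F'(x)-F'(z))h\|\le K\|x-z\|\,\|Ah\|,\qquad h\in X. \tag{2.7}$$

Condition (2.7) is a Lipschitz form of the range invariance condition of [5, 6]. It implies $F'(x)=R_xA$ with $\|I-R_x\|\le K\|x-x^\dagger\|$. When $\|B\|<1$ we put

$$\omega=-\log(1-\|B\|^2),\qquad c_*=\beta/\omega.$$

**Theorem 2.1.** *Assume (2.1), (2.3), (2.4), (2.6) and (2.7) with $\mu>a+2s$ and $K\rho\le1/2$. Let $\tau>1$, and consider either of the following cases.*

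(i) *$N=n_\delta$, $\|B\|<1$, and for some constant $c_1$*

$$k_n-k_{n-1}\le c_*\log k_n+c_1,\qquad n\ge1. \tag{2.8}$$

(ii) *$N\ge1$ is the first index such that (1.2) holds for both $n=N-1$ and $n=N$.*

*There are $c_0,C>0$ such that, whenever $0<\delta\le E\le c_0\rho$, the iteration is well defined up to a finite $N$ and*

$$\|x_N-x^\dagger\|\le CE^{\frac a{a+\mu}}\delta^{\frac\mu{a+\mu}}. \tag{2.9}$$

*The constants depend only on $a,s,\mu,m,M,p,k_0,\tau$ and, in case (i), on $\omega$ and $c_1$.*

The counterexamples are set in $X=Y=\ell^2$ with its standard basis $\varphi_1,\varphi_2,\dots$, and

$$L\varphi_i=i^2\varphi_i,\qquad x^\dagger=0,\qquad y_\delta=y=0,\qquad A=\sigma L^{-a/2},\qquad x_0=E_0\varphi_1. \tag{2.10}$$

Here $a>0$, $\sigma\in(0,1)$ and $E_0>0$ are arbitrary. Then (2.1) holds, $\|B\|=\sigma$, and $L$ commutes with $A^*A$. The initial error is an eigenvector, so (2.3) holds for every $\mu$.

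**Theorem 2.2.** *In the setting (2.10), let $s\ge0$ and $K,\tau>0$. Suppose that $(k_n)$ satisfies (2.4) and*

$$\kappa:=\frac1{c_*}\limsup_{n\to\infty}\frac{k_n}{n\log n}\in(1,\infty].$$

*Then there is an $F:\ell^2\to\ell^2$ with $F(0)=0$ and $F'(0)=A$, satisfying (2.6), (2.7) and $\|I-R_x\|\le KE_0$ on the whole space, such that*

$$\limsup_{\delta\to0}\delta^{-q}\|x_{n_\delta}-x^\dagger\|=\infty\qquad\text{for every } q>\beta+\frac{1-\beta}{\kappa}.$$

*In particular, (2.9) with $N=n_\delta$ fails for every $\mu>a+2s+2(a+s)/(\kappa-1)$.*

**Theorem 2.3.** *In the setting (2.10), let $s=0$ and $K,\tau>0$. Suppose that $(k_n)$ satisfies (2.4) and $\limsup k_n/n=\infty$. Let $\phi$ be any positive function with $\phi(\delta)\to0$ as $\delta\to0$. Then there is an injective $F:\ell^2\to\ell^2$ with $F(0)=0$ and $F'(0)=A$, satisfying (2.6) and*

$$\|F'(x)-F'(z)\|\le K\|x-z\|$$

*on the whole space, such that $\|x_{n_\delta}-x^\dagger\|\ge\phi(\delta)$ along a sequence $\delta\to0$.*

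**Remark 2.1.** We have $\kappa=\infty$ for every geometric sequence, and also for $k_n=\lceil(n+1)^{1+\varepsilon}\rceil$. For small $KE_0$, the operator of theorem 2.2 satisfies the hypotheses of [6, theorem 2.1], which gives the rate $O(\delta^\beta)$. No larger exponent is valid. Thus the limit $a+2s$ is exact for these sequences, and commutativity on a ball in [6, remark 2.2] cannot be replaced by commutativity at $x^\dagger$.

**Remark 2.2.** Take $k_n=\lceil c(n+2)\log(n+2)\rceil$, which satisfies (2.8) if $c\le c_*$. On the class of theorem 2.1 with $a$, $s$ and $\|B\|<1$ prescribed, the discrepancy principle is therefore order optimal for all $\mu>a+2s$ *if and only if* $c\le c_*$. More generally, any sequence (2.4) with this optimality property needs at least $(1-o(1))k/(c_*\log k)$ Newton steps to reach $k_n\ge k$.

**Remark 2.3.** The loss in theorem 2.2 is caused by the stopping rule alone. Given $\mu$, choose $KE_0$ small. Then case (ii) of theorem 2.1 applies to the same iterates and selects one of optimal accuracy. Rules that inspect two consecutive iterates are not new; see [10] and also [9]. Theorem 2.2 explains why such a precaution is needed.

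**Remark 2.4.** Exact data are used in (2.10) only for convenience. Add one coordinate to $Y$ and put noise of norm exactly $\delta$ there. The iterates do not change, and for $\tau>1$ the rule (1.2) becomes $\|F(x_n)\|\le(\tau^2-1)^{1/2}\delta$. Both counterexamples therefore persist.

**Remark 2.5.** The operators in theorems 2.2 and 2.3 depend on the sequence $(k_n)$, and we claim no smoothness beyond a Lipschitz derivative. We do not determine the exact worst-case exponent for $1<\kappa<\infty$. Nor do we treat irregular sequences that have $\kappa\le1$ but violate (2.8).

### 2.3. Error estimates

In this section the common assumptions of theorem 2.1 are in force, and $C$ denotes constants of the kind specified there. Put $k_{-1}=0$ and

$$e_n=x_n-x^\dagger,\qquad f_j=(I-B^*B)^jL^{s/2}e_0,\qquad z_n=L^{-s/2}f_{k_{n-1}},\qquad w_n=e_n-z_n.$$

Thus $z_n$ is the error for the linearized problem with exact data, and $w_0=0$. By (2.3) and spectral calculus,

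$$\|f_j\|\le CE(j+1)^{\frac12-\gamma},\qquad \|Bf_j\|\le CE(j+1)^{-\gamma},\qquad |z_{n+1}|\le CEk_n^{1-\beta-\gamma}. \tag{2.11}$$

We need two consequences of (2.7). Let $x,z\in B_\rho(x^\dagger)$ and $e=x-x^\dagger$. Integration along the segment from $x^\dagger$ to $x$ gives

$$\|F(x)-y-F'(z)e\|\le K\big(\|e\|+\|z-x^\dagger\|\big)\|Ae\|. \tag{2.12}$$

Next, for $h\in X$ and small $t$,

$$F(x+th)-F(x)-F(x^\dagger+th)+F(x^\dagger)=\int_0^1\big[F'(x^\dagger+\lambda e+th)-F'(x^\dagger+\lambda e)\big]e\,d\lambda.$$

The right-hand side has norm at most $K|t|\|h\|\|Ae\|$. Dividing by $t$ and letting $t\to0$, we get

$$\|F'(x)-A\|\le K\|Ae\|. \tag{2.13}$$

**Lemma 2.1.** *Let $x_n\in B_\rho(x^\dagger)$, and put*

$$\Delta_n=K\|e_n\|\|Ae_n\|+KE\min\{\|e_n\|/k_n,\ \|Ae_n\|\}.$$

*Then*

$$\|Aw_{n+1}\|+k_n^{\beta-1}|w_{n+1}|\le C(\delta+\Delta_n), \tag{2.14}$$

$$\|A_ne_{n+1}+y-y_\delta\|\le\delta+C(Ek_n^{-\gamma}+\Delta_n). \tag{2.15}$$

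*Proof.* Write $k=k_n$, $\xi=y_\delta-y$ and $d=F(x_n)-y-A_ne_n$. By (2.12), $\|d\|\le2\Delta_n$. From (2.5),

$$L^{s/2}w_{n+1}=D+g_k(B_n^*B_n)B_n^*(\xi-d), \tag{2.16}$$

where

$$D=(I-B_n^*B_n)^kf_0-f_k=\sum_{j=0}^{k-1}(I-B_n^*B_n)^{k-1-j}(B^*B-B_n^*B_n)f_j.$$

For $g\in X$ let $[g]=\|B_ng\|+k^{-1/2}\|g\|$. Spectral calculus gives, for $1\le l\le k$ and $u\in Y$,

$$[(I-B_n^*B_n)^{l-1}B_n^*u]\le2l^{-1}\|u\|,\qquad [(I-B_n^*B_n)^{l-1}g]\le2l^{-1/2}\|g\|,$$

as well as $[g_k(B_n^*B_n)B_n^*u]\le2\|u\|$.

We estimate $D$ in two ways. First, $B_n=RB$ with $\|I-R\|\le K\|e_n\|\le1/2$. Hence

$$B^*B-B_n^*B_n=B_n^*\big((R^*)^{-1}-R\big)B,$$

and the middle factor has norm at most $3K\|e_n\|$. By (2.11),

$$[D]\le CKE\|e_n\|\sum_{j<k}(k-j)^{-1}(j+1)^{-\gamma}\le CKE\|e_n\|/k.$$

For the last step, split the sum at $j=k/2$ and use $\gamma>1$.

Second, $B^*B-B_n^*B_n=B_n^*(B-B_n)+(B-B_n)^*B$, and $\|B-B_n\|\le K\|Ae_n\|$ by (2.13). The same splitting gives

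$$[D]\le CKE\|Ae_n\|\sum_{j<k}\Big((k-j)^{-1}(j+1)^{\frac12-\gamma}+(k-j)^{-\frac12}(j+1)^{-\gamma}\Big)\le CKE\|Ae_n\|.$$

Thus $[D]\le C\Delta_n$. Since $\|Bg\|\le2\|B_ng\|$, (2.14) follows from (2.16) and (2.2). Finally,

$$A_ne_{n+1}-\xi=B_nf_k+B_nD-(I-B_nB_n^*)^k\xi-B_ng_k(B_n^*B_n)B_n^*d,$$

which yields (2.15). □

**Lemma 2.2.** *If $c_0$ is small enough, there is an index $\hat n$ with $k_{\hat n+1}\le C(E/\delta)^{1/\gamma}$ such that $x_n\in B_\rho(x^\dagger)$ and*

$$\|Ae_n\|+k_n^{\beta-1}\|e_n\|\le C_1Ek_n^{-\gamma},\qquad 0\le n\le\hat n+2. \tag{2.17}$$

*Here $C_1$ is a constant of the same kind as $C$. Moreover, (1.2) holds for $n=\hat n+1$ and $n=\hat n+2$.*

*Proof.* Let $C_0\ge k_0$ be a constant to be fixed below. In this proof, $C$ is independent of $C_0$ and $C_1$. Let $\hat n$ be the first index with $k_{\hat n}\ge C_0(E/\delta)^{1/\gamma}$. By (2.4) and $\delta\le E$,

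$$\delta\le(p^2C_0)^\gamma Ek_n^{-\gamma},\qquad n\le\hat n+1.$$

For large $C_1\ge1$, (2.17) holds at $n=0$. Since $KE\le c_0/2$, we can choose $c_0$, depending on $C_1$, so that $C_1E<\rho$ and $2C_1^2KE\le1$.

Suppose that (2.17) holds for some $n\le\hat n+1$. Then $\|e_n\|\le C_1E<\rho$ and

$$\Delta_n\le2C_1^2KE^2k_n^{-\gamma}\le Ek_n^{-\gamma}.$$

By (2.11), (2.14) and (2.4),

$$\|Ae_{n+1}\|+k_{n+1}^{\beta-1}\|e_{n+1}\|\le C(1+C_0^\gamma)Ek_{n+1}^{-\gamma}.$$

The induction closes if $C_1\ge C(1+C_0^\gamma)$.

Now (2.12) and (2.17) give $\|F(x_{n+1})-y-A_ne_{n+1}\|\le Ek_n^{-\gamma}$. Together with (2.15),

$$\|F(x_{n+1})-y_\delta\|\le\delta+CEk_n^{-\gamma},\qquad n\le\hat n+1.$$

For $n=\hat n$ and $n=\hat n+1$ the right-hand side is at most $(1+CC_0^{-\gamma})\delta$. Fix first $C_0$ with $CC_0^{-\gamma}\le\tau-1$, then $C_1$, and then $c_0$. □

*Proof of theorem 2.1.* Lemma 2.2 gives $N\le\hat n+2$ in both cases. Put $\Theta=E^{a/(a+\mu)}\delta^{\mu/(a+\mu)}$. Since $(1-\beta)/\gamma=a/(a+\mu)$,

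$$k_n^{1-\beta}\delta\le C\Theta,\qquad n<N. \tag{2.18}$$

By (2.12) with $z=x^\dagger$, every iterate in the ball that satisfies (1.2) has $\|Ae_n\|\le2(1+\tau)\delta$.

Let $\alpha=(\delta/E)^{1/\gamma}$, let $P$ be the spectral projection of $B^*B$ for $(\alpha,\infty)$, and let $H=(B^*B)^{\beta-1/2}L^{s/2}$. Then

$$\begin{aligned}|z_N|&\le\|(I-P)Hz_N\|+\|PHe_N\|+\|PHw_N\|\\&\le\alpha^{\beta+\gamma-1}E+\alpha^{\beta-1}\|Ae_N\|+|w_N|\le C\Theta+|w_N|.\end{aligned} \tag{2.19}$$

In case (ii), $\|Ae_{N-1}\|\le C\delta$, so $\Delta_{N-1}\le C\delta$. Then (2.14) and (2.18) give $|w_N|\le C\Theta$, and (2.9) follows from (2.19).

In case (i), (2.17) and $\gamma>1$ give $\Delta_n\le CKE\|e_n\|/k_n$. Therefore, with a constant $C_2$,

$$|w_{n+1}|\le C_2\Theta+C_2KE\,k_n^{-\beta}\big(|z_n|+|w_n|\big),\qquad n<N. \tag{2.20}$$

On the other hand, $I-B^*B\ge e^{-\omega}I$, so (2.8) gives

$$|z_n|\le e^{\omega(k_n-k_{n-1})}|z_{n+1}|\le Ck_n^\beta|z_{n+1}|.$$

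For $n=0$ the factor $e^{\omega k_0}$ is absorbed into $C$. If $KE$ is small enough, these two inequalities and $w_0=0$ yield by induction

$$|w_n|\le\tfrac12|z_n|+2C_2\Theta,\qquad n\le N.$$

Inserting this into (2.19) gives $|z_N|\le C\Theta$, and then $|e_N|\le C\Theta$. □

### 2.4. Lower bounds

Inequality (2.20) indicates where the threshold comes from. The linear error can decay like $e^{-\omega k_n}$, while the error inherited from earlier iterates may decay only like $\prod_{j<n}k_j^{-\beta}$. Once the inherited part dominates, a single step can move it to a frequency that the residual hardly sees. We now construct operators for which this happens.

We work in the setting (2.10) and write $x^{(i)}=(x,\varphi_i)$. Replacing $F$ by $E_0F(\cdot/E_0)$ multiplies the iterates and residuals by $E_0$ and divides $K$ by $E_0$. We may therefore assume $E_0=1$. The first lemma computes one step exactly.

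**Lemma 2.3.** *Let $j$ be a positive integer with $j^{2(a+s)}\ge2k_n$, and let $0<\theta\le1-\sigma$ and $t\ge0$. Suppose that*

$$x_n^{(j)}=0,\qquad F(x_n)=Ax_n+\sigma t\varphi_1,\qquad F'(x_n)h=Ah-\theta h^{(j)}\varphi_1.$$

*Then*

$$x_{n+1}=\big((1+t)\psi-t\big)\varphi_1+(1+t)\,d\,\sigma\theta j^{-2s}\varphi_j, \tag{2.21}$$

*where $\psi$ and $d$ depend only on $k_n,j,\theta$ and the fixed parameters $a,s,\sigma$, and*

$$0\le\psi\le e^{-\omega k_n}+4\sigma^{-2}\theta^2j^{-2s},\qquad \sigma^2/2\le d\le2/\sigma^2. \tag{2.22}$$

*Proof.* The linearization of $F$ at $x_n$ is $x\mapsto A_n(x+t\varphi_1)$. With $r(\lambda)=(1-\lambda)^{k_n}$, (2.5) therefore reads

$$x_{n+1}=-t\varphi_1+(1+t)L^{-s/2}r(B_n^*B_n)\varphi_1.$$

Note that $j\ge2$. Put $\vartheta=\theta j^{-s}$ and $\sigma_j=\sigma j^{-(a+s)}$. The plane spanned by $\varphi_1$ and $\varphi_j$ is invariant under $B_n^*B_n$, which acts there by the matrix

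$$T=\begin{pmatrix}\sigma^2&-\sigma\vartheta\\-\sigma\vartheta&\vartheta^2+\sigma_j^2\end{pmatrix}.$$

Its eigenvalues satisfy $\sigma^2\le\lambda_+\le(\sigma+\theta)^2\le1$ and $\lambda_-=\sigma^2\sigma_j^2/\lambda_+\le\sigma^2/(2k_n)$. We have

$$r(T)=r(\lambda_+)I+d(\lambda_+I-T),\qquad d=\frac{r(\lambda_-)-r(\lambda_+)}{\lambda_+-\lambda_-}.$$

This gives (2.21) with $\psi=r(\lambda_+)+d(\lambda_+-\sigma^2)$.

Since $r(\lambda_-)\ge1-\sigma^2/2$ and $r(\lambda_+)\le1-\sigma^2$, both the numerator and the denominator of $d$ lie in $[\sigma^2/2,1]$. Finally, $(\lambda_+-\sigma^2)(\sigma^2-\lambda_-)=\sigma^2\vartheta^2$, so $\lambda_+-\sigma^2\le2\vartheta^2$. This proves (2.22). □

We next prescribe a sequence of iterates, and only afterwards define $F$. Fix $b\in\{0,a\}$ and $0<\zeta\le\min\{1-\sigma,\sigma^2/10\}$. The points have the form

$$x_n=u_n\varphi_1+\epsilon_n\varphi_{i_n},\qquad u_0=0,\quad\epsilon_0=1,\quad i_0=1.$$

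An *admissible step* from $x_n$ consists of the following choices.

1. Choose a positive integer $i_{n+1}\ne i_n$ with $i_{n+1}^{2(a+s)}\ge2k_n$. Put $J_n=\max\{i_n,i_{n+1}\}$ and $\theta_n=\zeta J_n^{-b}\epsilon_n$.
2. Choose $t_n\in[0,\theta_n\epsilon_n]$.

Then $x_{n+1}$ is defined by (2.21) with $(j,\theta,t)=(i_{n+1},\theta_n,t_n)$. We write $\psi_n$ for the corresponding value of $\psi$. By (2.22) and induction, $0<\epsilon_n\le2^{-n}$ and

$$\frac{\sigma^3\zeta}{2}\,J_n^{-b}i_{n+1}^{-2s}\epsilon_n\le\epsilon_{n+1}\le\frac\sigma2\,J_n^{-b}i_{n+1}^{-2s}\epsilon_n,\qquad u_{n+1}\le\psi_n\le1-\frac{\sigma^2}2. \tag{2.23}$$

**Lemma 2.4.** *For every infinite sequence of admissible steps there is a $C^1$ functional $Q$ on $\ell^2$ with $Q(0)=0$, $Q'(0)=0$ and*

$$|Q'(x)h|\le C_\sigma\zeta\|h\|_{-b},\qquad |(Q'(x)-Q'(z))h|\le C_\sigma\zeta\|x-z\|\|h\|_{-b}, \tag{2.24}$$

*such that $(x_n)$ is the sequence (2.5) for $F(x)=Ax+Q(x)\varphi_1$. The constant $C_\sigma$ depends only on $\sigma$. Moreover,*

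$$F(x_n)=Ax_n+\sigma t_n\varphi_1,\qquad \|F(x_n)\|\ge\sigma i_n^{-a}\epsilon_n. \tag{2.25}$$

*Proof.* Let $W_n\varphi_i=\min\{1,(J_n/i)^b\}\varphi_i$. Then

$$\|W_nh\|\le\|h\|,\qquad J_n^{-b}\|W_nh\|\le\|h\|_{-b},\qquad |h^{(i)}|\le i^b\|W_nh\|,$$

and $W_n$ leaves the coordinates $i\le J_n$ unchanged. Put

$$\rho_n=\sigma^2\epsilon_n/8,\qquad S_n=\{x:\|W_n(x-x_n)\|\le\rho_n\}.$$

On the closed set $S_n$ we have $|x^{(i_n)}-\epsilon_n|\le\rho_n$, so $0\notin S_n$.

These sets are pairwise disjoint. Indeed, let $x\in S_n\cap S_l$ with $n<l$, and put $i=i_n$. By (2.23),

$$|x^{(i)}-x_l^{(i)}|\le i^b\rho_l\le\rho_n.$$

Hence $x_l^{(i)}\ge(1-\sigma^2/4)\epsilon_n$. If $n\ge1$, then $i\ge2$ and $x_l^{(i)}\le\epsilon_l\le\epsilon_n/2$. If $n=0$, then $x_l^{(i)}=u_l\le1-\sigma^2/2$. Both cases are contradictory.

Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define

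$$Q_n(x)=\big(\sigma t_n-\theta_nx^{(i_{n+1})}\big)\,\chi\big(\rho_n^{-2}\|W_n(x-x_n)\|^2\big).$$

This function is supported in $S_n$. Since $x_n^{(i_{n+1})}=0$, it equals $\theta_n\rho_n\Psi_n(\rho_n^{-1}W_n(x-x_n))$, where

$$\Psi_n(z)=\Big(\frac{\sigma t_n}{\theta_n\rho_n}-z^{(i_{n+1})}\Big)\chi(\|z\|^2).$$

As $\sigma t_n/(\theta_n\rho_n)\le8/\sigma$, the function $\Psi_n$ and its first two derivatives are bounded in terms of $\sigma$. Therefore

$$|Q_n(x)|\le C_\sigma\zeta\epsilon_n^2,\qquad |Q_n'(x)h|\le C_\sigma\zeta\epsilon_n\|h\|_{-b},\qquad |Q_n''(x)(h,g)|\le C_\sigma\zeta\|h\|_{-b}\|g\|.$$

The series $Q=\sum_nQ_n$ and its derivative converge uniformly. Because the supports are disjoint, every partial sum satisfies (2.24), and hence so does $Q$.

Only $Q_n$ contributes to $Q(x_n)$ and $Q'(x_n)$, and no term contributes at $0$. Thus lemma 2.3 applies at every step, and the formula for $F(x_n)$ holds. The inequality in (2.25) follows by looking at the coordinate $i_n$. □

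We call a step *ordinary* if $t_n=0$ and $i_{n+1}$ is the smallest admissible integer. In that case $i_{n+1}\le Ck_n^{1/(2(a+s))}$.

*Proof of theorem 2.2.* Take $b=a$ and $t_n=0$ for all $n$. For small $\zeta$, (2.24) gives (2.6), (2.7) and the bound on $I-R_x$. It remains to choose the indices. Below, $c$ and $C$ are positive constants depending only on $a,s,\sigma,\zeta,\tau$.

Suppose that finitely many steps have been chosen, and let $1<\kappa'<\kappa$. Continue with ordinary steps. If steps $n-1$ and $n$ are both ordinary, (2.23) gives $\epsilon_{n+1}\ge ck_n^{-\beta}\epsilon_n$. Hence

$$\log(1/\epsilon_N)\le(\beta+o(1))N\log k_N,\qquad N\to\infty.$$

Choose $\kappa''\in(\kappa',\kappa)$. Infinitely many $N$ satisfy $k_N\ge\kappa''c_*N\log N$. Since $k/\log k$ is eventually increasing, these $N$ also satisfy

$$\omega k_N\ge(\kappa''\beta+o(1))N\log k_N.$$

Consequently there are arbitrarily large $N$ with

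$$\epsilon_N\ge r_N^{1/\kappa'},\qquad\text{where } r_N=e^{-\omega k_N}.$$

At such an $N$ we make an exceptional step, with

$$i_{N+1}=j:=\big\lceil(\epsilon_N/r_N)^{1/(2(a+s))}\big\rceil.$$

Since $\epsilon_N/r_N\ge e^{(1-1/\kappa')\omega k_N}$, this step is admissible and $j>i_N$ once $N$ is large. Thus $J_N=j$. Put $q'=\beta+(1-\beta)/\kappa'<1$. By (2.23),

$$\epsilon_{N+1}\ge c\,\epsilon_Nj^{-(a+2s)}\ge c\,\epsilon_N^{1-\beta}r_N^\beta\ge c\,r_N^{q'}. \tag{2.26}$$

The residual is much smaller. By (2.22), (2.23) and (2.25),

$$\|F(x_{N+1})\|\le\psi_N+j^{-a}\epsilon_{N+1}\le r_N+C\epsilon_Nj^{-2(a+s)}\le C_3r_N,$$

with a constant $C_3$ of the same kind as $C$. Set $\delta=C_3r_N/\tau$. For $n\le N$, (2.25), (2.23) and (2.26) give

$$\|F(x_n)\|\ge\sigma i_n^{-a}\epsilon_n\ge\epsilon_{n+1}\ge\epsilon_{N+1}>\tau\delta,$$

provided $N$ is large. Hence $n_\delta=N+1$ and $\|x_{n_\delta}\|\ge c\delta^{q'}$. Later steps do not affect these conclusions.

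Repeat the procedure with $\kappa'\to\kappa$ and $N\to\infty$, and apply lemma 2.4 to the resulting infinite sequence. This produces a single operator $F$ with the asserted lower bound. The last statement of the theorem follows by solving $\mu/(a+\mu)>\beta+(1-\beta)/\kappa$ for $\mu$. □

*Proof of theorem 2.3.* Take $b=s=0$, and choose $\zeta$ so small that $C_\sigma\zeta<\min\{K,\sigma,1-\sigma\}$. Then (2.24) gives (2.6) and the Lipschitz condition. It also gives injectivity: if $F(x)=F(z)$, then $x-z$ is a multiple of $\varphi_1$, and $\sigma\|x-z\|\le C_\sigma\zeta\|x-z\|$.

Whatever steps are chosen, (2.23) gives $\epsilon_n\ge c^n$ with $c=\sigma^3\zeta/2$. Since $\limsup k_n/n=\infty$, there is an infinite set $\mathcal N$ of indices, no two of them consecutive, such that

$$e^{-\omega k_N}\le\zeta^2c^{2N},\qquad N\in\mathcal N.$$

Use ordinary steps outside $\mathcal N$. For $N\in\mathcal N$ and any admissible $i_{N+1}$, (2.22) gives

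$$\psi_N\le5\sigma^{-2}\zeta^2\epsilon_N^2\le\tfrac12\theta_N\epsilon_N.$$

Thus $t_N=\psi_N/(1-\psi_N)$ is admissible, and this choice makes $u_{N+1}=0$. Since $t_{N+1}=0$,

$$\|F(x_{N+1})\|=\sigma i_{N+1}^{-a}\epsilon_{N+1}\le i_{N+1}^{-a},\qquad \|x_{N+1}\|\ge c^{N+1}.$$

Put $\delta=i_{N+1}^{-a}/\tau$. Choose $i_{N+1}$ so large that

$$\phi(\delta)\le c^{N+1}\qquad\text{and}\qquad \tau\delta<\min_{n\le N}\sigma i_n^{-a}\epsilon_n.$$

By (2.25), $n_\delta=N+1$, and so $\|x_{n_\delta}\|\ge\phi(\delta)$. These noise levels tend to zero as $N\to\infty$ in $\mathcal N$. □

## 3. An explicit example

Under the Lipschitz condition alone, a loss of accuracy also occurs without any tailored construction, and at every small noise level.

**Example 3.1.** Let $X=\mathbb R^2$, $Y=\mathbb R$, $s=0$, $y_\delta=y=0$ and

$$F(u,v)=\tfrac13u-uv-\tfrac12v^2,\qquad x^\dagger=0,\qquad x_0=(\varepsilon,0),$$

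with $\varepsilon>0$ small. The link condition does not hold here, but $F'$ is Lipschitz continuous and $x_0-x^\dagger$ lies in the range of every power of $A^*A$. For $k_n=n+2$ and $\tau>1$, theorem 1 of [8] gives $\|x_{n_\delta}\|=O(\delta^q)$ for every $q<1$. We claim that, if instead $k_n/n\to\infty$, then

$$\|x_{n_\delta}-x^\dagger\|\ge c\sqrt\delta\qquad\text{for all sufficiently small }\delta. \tag{3.1}$$

Write $x_n=(u_n,v_n)$ and

$$m_n=u_n+v_n,\qquad q_n=v_n(m_n-v_n/2),\qquad G_n=(\tfrac13-v_n)^2+m_n^2,\qquad r_n=(1-G_n)^{k_n}.$$

Then $F(x_n)=u_n/3-q_n$, and (2.5) becomes

$$u_{n+1}=\varepsilon r_n+\frac{1-r_n}{G_n}\Big(\varepsilon m_n^2-q_n(\tfrac13-v_n)\Big),$$

$$v_{n+1}=\Lambda_nm_n,\qquad \Lambda_n=\frac{1-r_n}{G_n}\Big(\varepsilon(\tfrac13-v_n)+q_n\Big).$$

Suppose that $0<m_n\le\varepsilon$ and $0\le v_n\le\min\{2m_n,4\varepsilon^2\}$, as is true for $n=0$. Then $G_n=\frac19+O(\varepsilon^2)$ and $0\le q_n\le\min\{m_n^2/2,4\varepsilon^2m_n\}$. For small $\varepsilon$ it follows that

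$$0\le r_n\le(9/10)^{k_n},\qquad \varepsilon/4\le\Lambda_n\le4\varepsilon,\qquad |u_{n+1}-\varepsilon r_n|\le C\min\{m_n^2,\varepsilon^2m_n\},$$

with an absolute constant $C$. Hence $m_{n+1}=\varepsilon r_n+(1+O(\varepsilon))\Lambda_nm_n$. This reproduces the assumed bounds at $n+1$ and gives

$$\tfrac{\varepsilon}{5}m_n\le m_{n+1}\le\varepsilon r_n+5\varepsilon m_n.$$

So $m_n$ tends to zero, but no faster than geometrically. Since $k_n/n\to\infty$, we have $r_n=O(m_n^2)$. Therefore $u_{n+1}=O(m_n^2)=O(m_{n+1}^2)$, and $|F(x_n)|\le C'm_n^2$ for all $n$, where $C'$ depends on $\varepsilon$ and $(k_n)$. In particular $n_\delta$ is finite.

If $\tau\delta<\varepsilon/3$, then $n_\delta\ge1$ and

$$\tau\delta<|F(x_{n_\delta-1})|\le C'm_{n_\delta-1}^2\le50\,C'\varepsilon^{-2}\|x_{n_\delta}\|^2.$$

This proves (3.1). In this example, solving the linearized equations more accurately makes the reconstruction selected by the discrepancy principle less accurate.

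## References

[1] Bakushinskii A B 1992 The problem of the convergence of the iteratively regularized Gauss–Newton method *Comput. Math. Math. Phys.* **32** 1353–9

[2] Cartis C, Gould N I M and Toint Ph L 2010 On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems *SIAM J. Optim.* **20** 2833–52

[3] Egger H and Neubauer A 2005 Preconditioning Landweber iteration in Hilbert scales *Numer. Math.* **101** 643–62

[4] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[5] Hanke M, Neubauer A and Scherzer O 1995 A convergence analysis of the Landweber iteration for nonlinear ill-posed problems *Numer. Math.* **72** 21–37

[6] Jin Q 2000 Error estimates of some Newton-type methods for solving nonlinear inverse problems in Hilbert scales *Inverse Problems* **16** 187–97

[7] Jin Q 2013 Further convergence results on the general iteratively regularized Gauss–Newton methods under the discrepancy principle *Math. Comput.* **82** 1647–65

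[8] Jin Q and Tautenhahn U 2009 On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems *Numer. Math.* **111** 509–58 (arXiv:0810.4185)

[9] Jin Q and Zhong M 2013 On the iteratively regularized Gauss–Newton method in Banach spaces with applications to parameter identification problems *Numer. Math.* **124** 647–83

[10] Kaltenbacher B 1998 A posteriori parameter choice strategies for some Newton type methods for the regularization of nonlinear ill-posed problems *Numer. Math.* **79** 501–28

[11] Natterer F 1984 Error bounds for Tikhonov regularization in Hilbert scales *Appl. Anal.* **18** 29–37
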